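\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\x}{\mathbf x}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{How Many Peers Does Robust Collaborative Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative learning scales only if each node has few peers to serve. We determine, up to logarithmic factors, how many peers an honest node must send to when a constant fraction of the $n$ nodes is Byzantine and there is no trusted setup. Against an omniscient adversary the answer is $\widetilde\Theta(\sqrt n)$. The lower bound holds for every randomized protocol, however long its messages are, however many rounds it runs, and even if receiving is free. With polylogarithmically many peers, $n/\polylog n$ honest nodes can be kept from learning. If the adversary cannot read the links between honest nodes, the answer drops to $\polylog n$. We achieve this with \emph{Relayed Pulls}, at a one-time cost of $\widetilde O(n)$ bits per node, which we show to be necessary. Both results extend to Byzantine agreement. They settle its per-node message complexity in the static full-information model, and give a private-channel protocol in which every node sends $\polylog n$ messages, without setup or computational assumptions.
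\end{abstract}

\section{Introduction}

In collaborative learning, nodes with different data train a model together, although some of them may behave arbitrarily. Robust aggregation limits the influence of these Byzantine nodes when a trusted server is available \cite{blanchard,karimireddy,allouah}. Without a server, similar guarantees hold if every node talks to every other node \cite{farhadkhani}, which is too expensive in large networks.

El Mrini, Farhadkhani and Guerraoui \cite{rpel} asked whether robustness is compatible with scalable communication. In their algorithm, RPEL, each honest node pulls models from $O(\log n)$ random peers per iteration, and convergence is proved against an omniscient adversary. Their count includes only the pulls that honest nodes issue. Byzantine nodes can issue pulls too, and they can address everyone. A node that answers all requests then serves $\Theta(n)$ peers, while a node that rations its answers may drop the honest requests. This leaves the main question open: how many peers must an honest node send to, once all its messages are counted?

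We show that the answer depends on whether the adversary can listen. Against an omniscient adversary, no protocol brings this number, the \emph{fan-out}, much below $\sqrt n$. With private channels, a polylogarithmic fan-out suffices.

The main technical difficulty is that a bound on fan-out does not limit information. Long messages let honest nodes relay everything they see, so a node under attack stays in full conversation with the network. Indeed, our protocol shows that no attack that respects private channels can give the lower bound. The adversary has to run fake conversations that react to the real one, yet it must choose the nodes that will carry them before the execution starts. We construct such conversations through a conditioning argument and a fixed point.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A lower bound for all protocols.} With $b$ omniscient adversaries and fan-out $q$, the adversary can cut off $v$ honest nodes whenever $vq^2\ln n\le cb^2/n$, for an absolute constant $c$ (Theorem~\ref{th:iso}). For $b=\Theta(n)$, robust learning and Byzantine agreement thus need $q=\Omega(\sqrt{n/\log n})$. This is tight up to logarithmic factors.
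\item \textbf{A protocol that withstands flooding.} With private channels, Relayed Pulls lets every node poll a random sample of peers while no honest node sends more than $O(\log^5n)$ messages, however many requests it receives (Lemma~\ref{lem:relay}).
\item \textbf{Learning and agreement guarantees.} With private channels and any fixed Byzantine fraction below $1/3$, we obtain robust non-convex learning and Byzantine agreement with polylogarithmic fan-out. The set-up cost in bits is optimal up to logarithmic factors (Theorem~\ref{th:learn}, Corollaries~\ref{cor:tight} and~\ref{cor:ba}).
\end{itemize}

\section{Related Work}

\paragraph{Robust decentralized learning.}
Under heterogeneity $G^2$, an error of order $\frac bnG^2$ is unavoidable, and is attained with a server \cite{karimireddy,allouah} or with all-to-all communication \cite{farhadkhani}. Guarantees on sparse fixed graphs depend on where the adversaries sit \cite{gaucher}. RPEL \cite{rpel} avoids this dependence by sampling. Giskard \cite{giskard} computes coordinate-wise medians by counting on a tree of committees, built from a common random seed. We use the same counting idea for training. Our results concern the cost of reaching every honest node in the first place.

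\paragraph{Scalable Byzantine agreement.}
King et al.\ \cite{kssv} bring all but $o(n)$ honest nodes to agreement with $\polylog n$ bits per node. The known ways to reach \emph{all} honest nodes without setup use $\widetilde O(\sqrt n)$ messages and bits per node \cite{kingsaia,klst}. The average cost can be polylogarithmic, but some nodes may then contact linearly many peers \cite{bgh,bcg}. Polylogarithmic fan-out was known with cryptography and a key infrastructure \cite{bgt,chandran,bcg}. Our protocol needs neither. Its ingredients are classical: routing through committees \cite{dppu} and one-time authentication tags \cite{wc}, which have also been used for transmission over one-way channels \cite{dw}.

\paragraph{Communication lower bounds.}
The $\Omega(b^2)$ message bound of Dolev and Reischuk \cite{dr} covers deterministic protocols. It extends to randomized ones if the adversary can retract messages that were already sent \cite{abraham}. For static adversaries, Holtby, Kapron and King \cite{hkk} prove a per-node bound of order $n^{1/3}$, and Gelles and Komargodski \cite{gk} improve it to $\sqrt n$. Both restrict how a node selects the incoming messages that it processes. Boyle, Cohen and Goel \cite{bcg} drop this restriction, but only for protocols that pass from almost-everywhere to full agreement in one round. We make no restriction of either kind. From \cite{dr,hkk,bcg} we take the ideas of showing a victim simulated executions and of hiding it among corrupted decoys. Our two information lemmas are relatives of round elimination \cite{mnsw} and of the cut-and-paste property \cite{bjks}.

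\section{Problem Statement}

\subsection{Setting}
There are $n$ nodes. Node $i$ can sample stochastic gradients of a loss $f_i:\mathbb R^d\to\mathbb R$. The honest nodes form a set $\cH$. They start from $\x^0=0$ and seek a stationary point of $F_\cH=\frac1{|\cH|}\sum_{i\in\cH}f_i$.

\subsection{Threat model}
A computationally unbounded adversary corrupts a set $\cB$ of at most $b<n/2$ nodes before the execution starts. An \emph{omniscient} adversary sees all messages and all coins tossed so far. With \emph{private channels}, it reads only the messages addressed to $\cB$. In both cases it may speak last in each round. We use the resilience notion of \cite{rpel}, with its confidence level made explicit.

\begin{definition}[Resilience]
A protocol is $(b,\varepsilon)$-resilient with confidence $p$ if, for every instance and attack, there is an event $\Gamma$ of probability at least $p$ such that each honest output $\hat\x_i$ satisfies $\E[\|\nabla F_\cH(\hat\x_i)\|^2\mathbf 1_\Gamma]\le\varepsilon$.
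\end{definition}

\begin{definition}[Agreement]
Let inputs and outputs be signs. A protocol solves \emph{agreement with $u$ exceptions} if, for all inputs and attacks, the following holds with probability at least $0.9$: all but $u$ honest nodes output the same sign, and this sign is the honest input whenever the honest inputs coincide. Byzantine agreement is the case $u=0$.
\end{definition}

\subsection{Communication Model}
\begin{itemize}
\item \textbf{Synchronous complete network.} A protocol runs for $R$ rounds over authenticated links. Messages are nonempty binary strings of bounded length. This bound and $R$ are arbitrary.
\item \textbf{No setup.} The nodes use independent private coins.
\item \textbf{Only sending is charged.} A protocol has \emph{fan-out} $q\ge1$ if a node that follows it sends to at most $q$ distinct nodes in the whole execution, whatever it receives. It has \emph{load} $Q\ge1$ if such a node sends at most $Q$ bits.
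\end{itemize}
If these bounds hold only with probability $1-o(1)$, nodes can enforce them by falling silent, which lowers the success probability by $o(1)$.

\section{Relayed Pulls}

This section treats the following task. Most nodes hold the same short string, and every honest node should learn it. A node does not know whether its own string is the right one.

\subsection{Algorithm}
As in RPEL, each node polls a random sample, whose members we call its witnesses. In Algorithm~\ref{alg} a witness never answers directly. It hands all its answers to a routing procedure, which packs them into a few long messages. Each node also acts as a courier for a few clients that it picks itself. No request can therefore add a peer to anyone's fan-out. A client does not know which couriers are honest, so it checks each answer with a secret key that it enclosed in its request.

\begin{algorithm}[h]
\caption{Relayed Pulls}\label{alg}
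\begin{algorithmic}[1]
\Require a finite field $\F$ with $|\F|\ge n^4$, a string $\omega_j\in\F$ at each node $j$, and $s=\lceil600\ln n\rceil$
\State Each node draws $s$ witnesses and $s$ clients, uniformly and independently.
\State Each node $i$ sends a uniform key $(\kappa_{ij},\kappa'_{ij})\in\F^2$ to each of its distinct witnesses $j$.
\State Through \textsc{Route}, each node $w$ sends its list of clients to every node $j$.
\State Through \textsc{Route}, each $j$ sends each $w$ the answer $(\omega_j,\ \kappa_{ij}\omega_j+\kappa'_{ij})$ for every client $i$ of $w$ from which $j$ has a key.
\State Each $w$ sends each of its clients $i$ one table, containing at most one answer for $i$ per node $j$.
\State Node $i$ says that witness $j$ \emph{supports} $\omega$ if some table that it received has the entry $(\omega,\kappa_{ij}\omega+\kappa'_{ij})$ for $j$. It outputs a string supported by more than $s/2$ of its witnesses, counted with multiplicity.
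\end{algorithmic}
\end{algorithm}

\subsection{Clean pairs}
The procedure \textsc{Route} runs on a public sparse graph, so the adversary can surround some nodes completely. It suffices that most pairs can communicate.

\begin{lemma}\label{lem:route}
There is a deterministic procedure \textsc{Route} with $O(\log n)$ rounds in which every node submits a packet of $\ell$ bits for every node. Each node sends $O(\log^5n)$ messages and $O(n\ell\log^5n)$ bits. If $|\cB|\le0.4n$, there is a set of at least $0.99n^2$ ordered pairs, called \emph{clean} and depending only on $\cB$, such that two honest nodes forming a clean pair receive each other's packets.
\end{lemma}

A surrounded node can still reach its witnesses and be reached by its couriers, because these steps use direct links.

\begin{lemma}\label{lem:relay}
Assume private channels, and suppose that at least $0.6n$ nodes are honest and start with the same string $\omega$. With probability $1-O(1/n)$, every honest node outputs $\omega$ in Algorithm~\ref{alg}. Each honest node sends $O(\log^5n)$ messages and $\widetilde O(n\log|\F|)$ bits.
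\end{lemma}

\section{Theoretical Analysis}

\subsection{Isolation of honest nodes}
Our main theorem shows that an omniscient adversary makes the same task expensive, even for a one-bit string.

\begin{theorem}[Isolation]\label{th:iso}
Consider a protocol with fan-out $q$ in which each node outputs a guess in $\{\pm1\}$. Fix three inputs, named $+1$, $-1$ and \emph{blank}, which need not be distinct. Set
\[
h=\begin{cases}q\ln n&\text{if the adversary is omniscient,}\\ Q\ln(2nR)&\text{if channels are private and the load is }Q.\end{cases}
\]
Let $v\ge1$ be an integer such that
\begin{equation}\label{eq:cond}
v\,q\,h\le10^{-9}\,b^2/n.
\end{equation}
Then there are a sign $\theta$, a set $V$ of $v$ nodes, and an attack by a set $\cB$ disjoint from $V$, with $|\cB|+v\le b$, that have the following property. If the nodes of $V$ have the blank input and all others have input $\theta$, the expected number of nodes of $V$ that guess $-\theta$ is at least $0.45v$.
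\end{theorem}

The attack has two sides. A victim is shown $k$ networks, of which one is real. The network is shown $m$ versions of the victim, of which one is real. To stage this, the adversary must own the nodes that write to the victim in the fake networks, and the nodes to which the fake versions write.

The victim's set of recipients has entropy at most $q\ln n$, however long its messages are. If $k\gg q\ln n$, a single network has little influence on this set. The victim can then be imitated by a machine that picks its recipients in advance and adapts only the contents of its messages. The same holds for the network. Each imitation changes the behavior that the other has to imitate, and a fixed point makes the two consistent. Appendix~\ref{app:iso} gives the proof.

\subsection{Tight bounds for learning and agreement}
We use the assumptions of \cite{rpel}, together with a bound on the initial gap.

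\begin{assumption}\label{ass}
Each honest $f_i$ is $L$-smooth and has unbiased stochastic gradients of variance at most $\sigma^2$. Moreover, $\frac1{|\cH|}\sum_{i\in\cH}\|\nabla f_i(\x)-\nabla F_\cH(\x)\|^2\le G^2$ for all $\x$, and $F_\cH(0)-\inf F_\cH\le\Delta$.
\end{assumption}

\begin{theorem}[Learning]\label{th:learn}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] For every protocol and $v$ satisfying \eqref{eq:cond}, there are an instance with $\sigma=0$ and an attack such that, in expectation, at least $0.45v$ honest nodes have
\[
\|\nabla F_\cH(\hat\x_i)\|^2\ge\min\Big\{\frac{L\Delta}2,\ \frac{nG^2}{8v}\Big\}.
\]
\item[(b)] Fix $\tau>0$ and let $b\le(\frac13-\tau)n$. For all $T,S\ge1$, there is a protocol with $T$ iterations and batch size $S$ that is $(b,\varepsilon)$-resilient with confidence $1-o(1)$, where
\[
\varepsilon=O\Big(\frac{L\Delta}T+\frac{b+1}n\cdot\frac{\sigma^2}S+\frac bnG^2\Big).
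\]
In each iteration a node sends $\widetilde O(1)$ messages and $\widetilde O(d)$ bits, always to the same $O(\log^2n)$ peers. An initial phase costs each node $\widetilde O(\sqrt n)$ bits against an omniscient adversary. With private channels, it can instead be run with $\polylog n$ messages and $\widetilde O(n)$ bits per node.
\end{enumerate}
\end{theorem}
The per-iteration costs hide logarithms of $n$, $d$, $T$ and $2+(G^2+\sigma^2)/(L\Delta)$. The initial model already satisfies $\|\nabla F_\cH(0)\|^2\le2L\Delta$, so an error of $L\Delta/2$ means that training has achieved essentially nothing.

\begin{corollary}\label{cor:tight}
Fix $d,\sigma$, positive $L,\Delta,G$, and $\delta\in(0,\frac13)$. Let $b=\lfloor\delta n\rfloor$ and $C\delta G^2\le\varepsilon\le L\Delta/6$, where $C$ is a sufficiently large absolute constant. The least fan-out of a $(b,\varepsilon)$-resilient protocol with confidence $0.9$ is $\widetilde\Theta(\sqrt n)$ against an omniscient adversary, and at most $\polylog n$ with private channels. With private channels and polynomially many rounds, the least load compatible with polylogarithmic fan-out is $\widetilde\Theta(n)$.
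\end{corollary}

\begin{corollary}[Agreement]\label{cor:ba}
Agreement with $u$ exceptions requires $(u+1)\,q^2\ln n=\Omega(b^2/n)$ against an omniscient adversary, and $(u+1)\,qQ\ln(2nR)=\Omega(b^2/n)$ with private channels. With private channels and $b\le(\frac13-\tau)n$, Byzantine agreement can be solved with probability $1-o(1)$ in $\polylog n$ rounds, with $\polylog n$ messages and $\widetilde O(n)$ bits per node.
\end{corollary}

\subsection{Discussion}
Theorem~\ref{th:learn}(a) does not contradict the analysis of RPEL, which assumes that every honest pull is answered. It shows that, against an omniscient adversary and without setup, no mechanism can provide those answers with polylogarithmic fan-out. For Byzantine agreement, Corollary~\ref{cor:ba} shows that the protocol of \cite{klst} is optimal up to logarithmic factors in peers, messages and bits.

The bounds concern a whole execution. By Theorem~\ref{th:learn}(b), the $\sqrt n$ peers are needed once and not at every iteration. The constant in \eqref{eq:cond} is not optimized, so the statements are asymptotic. The omniscient attack reads only past messages to and from the victims, but it is not computationally efficient.

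\section{Conclusion}
Without setup, the fan-out of robust collaborative learning and of Byzantine agreement is $\widetilde\Theta(\sqrt n)$ against an omniscient adversary, and polylogarithmic with private channels. Longer messages and additional rounds do not close this gap. Natural next steps are an asynchronous version of Relayed Pulls and matching protocols for $b=o(n)$.

\appendix
\section{Proofs}

\subsection{Notations}
We write $\TV$ for total variation distance and $I$ for mutual information in nats.

A \emph{dialogue} is a pair of sequences $x=(x_t)_{t\le R+1}$ and $y=(y_t)_{t\le R+1}$ over finite alphabets. A \emph{machine} produces one of the two sequences. Its symbol at time $t$ depends on its coins and on the other side's symbols before $t$. For a machine $\alpha$ producing $x$, let $\alpha(x,y)$ be the probability that it produces $x$ when fed $y$. Define $\beta(x,y)$ likewise for a machine $\beta$ producing $y$.

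When $\alpha$ and $\beta$ interact, the dialogue is $(x,y)$ exactly when each of them, fed the other half, produces its own half. With independent coins, the dialogue therefore has law
\begin{equation}\label{eq:prod}
[\alpha,\beta](x,y)=\alpha(x,y)\,\beta(x,y).
\end{equation}
The same product formula holds for prefixes and for more than two machines.

When several sources feed one directed link, their \emph{merge} is defined round by round. It delivers a message if exactly one source sends one, and nothing otherwise.

\subsection{Useful lemmas}

\begin{lemma}[Two substitutions]\label{lem:sub}
For all machines $\alpha,\hat\alpha$ producing $x$ and $\beta,\hat\beta$ producing $y$,
\[
\TV([\alpha,\beta],[\hat\alpha,\hat\beta])\le\TV([\alpha,\beta],[\hat\alpha,\beta])+\TV([\alpha,\beta],[\alpha,\hat\beta]).
\]
\end{lemma}
\begin{proof}
On the support of $[\alpha,\beta]$, set $X=\hat\alpha/\alpha$ and $Y=\hat\beta/\beta$. By \eqref{eq:prod}, the three distances are the expectations under $[\alpha,\beta]$ of $(1-XY)_+$, $(1-X)_+$ and $(1-Y)_+$. The claim follows from
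\[
XY\ge\min(X,1)\min(Y,1)\ge1-(1-X)_+-(1-Y)_+.\qedhere
\]
\end{proof}

\begin{lemma}[Commitment]\label{lem:commit}
Let a machine, the \emph{hub}, interact with $k$ independent copies of a machine $\beta$. It sends the same sequence $x$ to all copies and treats their sequences $y^1,\dots,y^k$ symmetrically. Let $\pi$ be the law of $(x,y^1)$. Let $\Lambda=\Lambda(x)$ be a \emph{label} that takes at most $K$ values with positive probability. Then there is a machine $\alpha$ such that:
\begin{enumerate}
\item[(i)] $\alpha$ first draws $\lambda$ with the law of $\Lambda$ and then, whatever it is fed, produces a sequence with label $\lambda$;
\item[(ii)] $\TV(\pi,[\alpha,\beta])\le\sqrt{\ln K/(2k)}$.
\end{enumerate}
The same holds with the roles of $x$ and $y$ exchanged.
\end{lemma}
\begin{proof}
After drawing $\lambda$, the machine $\alpha$ samples $x_t$ from $\pi(x_t\mid\lambda,x_{<t},y_{<t})$. The first time the conditioning event has probability zero, it switches to a fixed completion of $x_{<t}$ with label $\lambda$. Such a completion exists, because the previous step ensured $\pi(\lambda,x_{<t})>0$. This gives (i).

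By the product formula, the conditional law of $y_t^c$ given $x_{\le t}$, $y^c_{<t}$ and $(y^{c'}_{\le t})_{c'\ne c}$ is the next-symbol law of $\beta$, which depends only on $x_{<t}$ and $y^c_{<t}$. Call this property $(*)$. We have
\[
\pi(\lambda,x,y)=\pi(\lambda)\prod_t\pi(x_t\mid\lambda,x_{<t},y_{<t})\;\pi(y_t\mid\lambda,x_{\le t},y_{<t}).
\]
By $(*)$, on the support of $\pi$, the interaction of $\alpha$ with $\beta$ obeys the same formula with the last factor replaced by $\pi(y_t\mid x_{\le t},y_{<t})$. Using the symmetry of the copies,
\[
\mathrm{KL}(\pi\,\|\,[\alpha,\beta])=\sum_tI(y^1_t;\Lambda\mid x_{\le t},y^1_{<t})=\frac1k\sum_t\sum_{c=1}^kI(y^c_t;\Lambda\mid x_{\le t},y^c_{<t}).
\]
If $Y$ and $W$ are independent given $Z$, then $I(Y;\Lambda\mid Z)\le I(Y;\Lambda,W\mid Z)=I(Y;\Lambda\mid Z,W)$. By $(*)$, each term of the double sum is therefore at most
\[
I\big(y^c_t;\Lambda\mid x_{\le t},\ y^1_{<t},\dots,y^k_{<t},\ y^1_t,\dots,y^{c-1}_t\big).
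\]
These are distinct terms in the chain rule for $I(x,y^1,\dots,y^k;\Lambda)\le\ln K$. The divergence is thus at most $\ln K/k$, and Pinsker's inequality gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:iso}}\label{app:iso}

Fix a set $D$ of $N=\lfloor b/2\rfloor$ nodes, and let $P$ be its complement. The victims will be chosen in $D$. Set
\[
\gamma=\frac1{160},\qquad\rho=\frac{2n}{\gamma N},\qquad k=\Big\lceil\frac h{\gamma^2}\Big\rceil,\qquad m=\Big\lceil\frac{\rho h}{\gamma^2}\Big\rceil.
\]
Since $h\ge\ln2$, condition \eqref{eq:cond} forces $b\ge2$, so that $N\ge b/3$. It then implies
\begin{equation}\label{eq:budget}
vq\le\frac{\gamma N}3,\qquad v\big((m-1)q+(k-1)\rho q\big)\le\frac{4nvqh}{\gamma^3N}\le N.
\end{equation}

\paragraph{Step 1: committed machines.}
For $a\in D$, consider the following dialogues. For $t\le R$, the symbol $x_t$ lists the messages that $a$ sends in round $t$, and $y_t$ lists the messages from $P$ to $a$. The symbol $x_{R+1}$ is a guess. The symbol $y_{R+1}$ consists of a sign, a subset of $D$ and a bit, and serves only in the analysis. Machines producing $x$ are called \emph{inner}, and machines producing $y$ are called \emph{outer}.

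A deterministic inner machine is \emph{committed} if its guess is constant and its recipients always lie in one fixed set of at most $q$ nodes. A deterministic outer machine is committed if its senders always lie in one fixed set of at most $\rho q$ nodes. In the private-channel case, we also require of both kinds that the first $R$ symbols do not depend on what the machine is fed.

A general committed machine draws a deterministic committed machine at the start. The committed machines of each kind thus form a finite-dimensional simplex.

\paragraph{Step 2: the staged system.}
Fix committed inner and outer machines $\alpha_a,\beta_a$ for each $a\in D$. For $U\subseteq D$, define the system $\cS(U)$ as follows. All its components use independent coins.
\begin{itemize}
\item A uniform sign $\theta$ is drawn. The nodes of $P$ run the protocol on input $\theta$, and the nodes of $U$ run it on the blank input. Links inside $P$ and inside $U$ work normally. The other links inside $D$ deliver nothing.
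\item Each $a\in D$ has $m$ \emph{speakers}. If $a\notin U$, all of them are copies of $\alpha_a$. If $a\in U$, the first is node $a$ itself and the others are copies of $\alpha_a$. The copies are fed the messages that $P$ addresses to $a$. Each node of $P$ receives from $a$ the merge of what the speakers address to it.
\item Each $a\in U$ also has $k-1$ copies of $\beta_a$, which are fed the messages of node $a$. On each link from $P$, node $a$ receives the merge of the real messages and those of the copies.
\end{itemize}

We define two further machines for each $a\in D$. They need not be committed.

The inner machine $\hat\alpha_a$ runs node $a$ on the blank input, together with $k-1$ copies of $\beta_a$ that are fed its messages. Node $a$ hears nothing from $D$. From $P$ it hears the merge of the external sequence and those of the copies. The last symbol is the guess of node $a$.

The outer machine $\hat\beta_a$ draws a uniform set $U\subseteq D\setminus\{a\}$ of size $v-1$. It runs $\cS(U)$ with the external machine as the first speaker of $a$, and outputs the messages from $P$ to $a$. Its last symbol announces $\theta$, $U$, and whether a node of $U$ has addressed a message to $a$.

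Thus $[\alpha_a,\hat\beta_a]$ is the dialogue of the first speaker of $a$ in $\cS(U)$. We will use the following observation twice:
\begin{quote}
$(\dagger)$ If $a$ is uniform in $D$, we may equivalently draw a uniform $U\subseteq D$ of size $v-1$, run $\cS(U)$, and only then draw $a$ uniformly from $D\setminus U$. This set has at least $N/2$ elements.
\end{quote}

\paragraph{Step 3: a fixed point.}
Define
\[
d_a=\TV([\alpha_a,\beta_a],[\hat\alpha_a,\beta_a]),\qquad e_a=\TV([\alpha_a,\beta_a],[\alpha_a,\hat\beta_a]).
\]
Consider a game with two players for each $a\in D$. One chooses $\alpha_a$ to minimize $d_a$, and the other chooses $\beta_a$ to minimize $e_a$. All laws above are polynomial in the mixing weights, so the losses are continuous. The machine $\hat\alpha_a$ does not depend on $\alpha_a$, so $d_a$ is convex in $\alpha_a$. The machine $\hat\beta_a$ does not depend on $\beta_a$, because $a\notin U$, so $e_a$ is convex in $\beta_a$.

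A game with nonempty compact convex strategy sets in Euclidean spaces, and continuous losses that are convex in each player's own strategy, has an equilibrium \cite[Theorem~1]{rosen}. Fix one. We bound its losses by exhibiting a deviation for each player.

For $d_a$, apply Lemma~\ref{lem:commit} with node $a$ as the hub, facing $k$ copies of $\beta_a$ through the merge. Then $\pi=[\hat\alpha_a,\beta_a]$. In the omniscient case, the label is the set of recipients together with the guess, and it takes at most $2n^q$ values. In the private case, the label is all of $x$. It takes at most $2(2nR)^Q$ values, since the messages are described by at most $Q$ triples (round, peer, bit). In both cases $\ln K\le h+\ln2\le2h$, and the machine given by the lemma is committed. Hence
\begin{equation}\label{eq:d}
d_a\le\sqrt{h/k}\le\gamma.
\end{equation}

For $e_a$, apply the lemma with the sides exchanged. The copies are the $m$ speakers of $a$. The hub draws $U$ and runs the rest of $\cS(U)$, so $\pi=[\alpha_a,\hat\beta_a]$. Say that $a$ \emph{overflows} if more than $\rho q$ nodes of $P$ write to it or, in the private case, if they send it more than $\rho Q$ bits. The label is a special symbol if $a$ overflows. Otherwise it is the set of senders in the omniscient case, and $(y_t)_{t\le R}$ in the private case. Here $\ln K\le\ln(e^{\rho h}+1)\le2\rho h$.

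Make the resulting machine silent when it draws the special symbol. It is then committed, and so $e_a\le\gamma+\Pr(a\text{ overflows})$. In any run, the nodes of $P$ use at most $nq$ links and, in the private case, send at most $nQ$ bits. At most $2n/\rho=\gamma N$ nodes therefore overflow. By $(\dagger)$,
\begin{equation}\label{eq:e}
\frac1N\sum_{a\in D}e_a\le3\gamma.
\end{equation}

\paragraph{Step 4: the victims guess wrongly.}
In this step, probabilities are averaged over a uniform $a\in D$. Call \emph{contact} the event that $x$ contains a message to a node of $U$, or that a node of $U$ has addressed $a$. Let $E$ be the event that the guess is $-\theta$ and there is no contact. Both events are determined by the dialogue.

Under $[\alpha_a,\hat\beta_a]$, the guess and the set of possible recipients are drawn independently of $(\theta,U)$. The guess is thus wrong with probability $1/2$, and that set meets $U$ with probability at most $q(v-1)/(N-1)\le qv/N$. The nodes of $U$ address at most $qv$ nodes, so by $(\dagger)$ they address $a$ with probability at most $2qv/N$. By \eqref{eq:budget}, $E$ has probability at least $\frac12-\gamma$.

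Lemma~\ref{lem:sub} and the triangle inequality give
\[
\TV([\hat\alpha_a,\hat\beta_a],[\alpha_a,\hat\beta_a])\le d_a+2e_a.
\]
By \eqref{eq:d} and \eqref{eq:e}, $E$ has probability at least $\frac12-8\gamma=0.45$ under $[\hat\alpha_a,\hat\beta_a]$.

Given $U$, the interaction of $\hat\alpha_a$ with $\hat\beta_a$ is the system $\cS(U\cup\{a\})$ with the links between $a$ and $U$ cut. With the same coins, the two runs coincide whenever the first has no contact. Moreover, $V=U\cup\{a\}$ is a uniform subset of $D$ of size $v$, and $a$ is uniform in $V$. In $\cS(V)$, the expected number of nodes of $V$ that guess $-\theta$ is therefore at least $0.45v$.

\paragraph{Step 5: the system is an attack.}
By averaging, fix $\theta$, $V$ and the deterministic machine drawn by every copy, so that this expectation remains at least $0.45v$. Let $\cB$ consist of $D\setminus V$ and of the nodes of $P$ that lie in the fixed set of some copy attached to a node of $V$. Each node of $V$ has $m-1$ inner and $k-1$ outer copies. By \eqref{eq:budget}, $|\cB|+v\le2N\le b$.

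The adversary simulates all copies. A node of $D\setminus V$ sends the merge of its speakers to $P$, and nothing to $D$. A corrupted node of $P$ runs the protocol on input $\theta$, and applies the merges of $\cS(V)$ to what it receives from $V$ and to what it sends to $V$. No copy ever uses a link between $V$ and an honest node of $P$, so the merge changes nothing on such a link. The execution is exactly $\cS(V)$.

To produce its messages of round $t$, a copy needs only earlier messages to or from the node to which it is attached. An omniscient adversary reads those sent by honest nodes and computes the others itself. In the private case the copies' messages are fixed in advance, so nothing has to be read. \qed

\subsection{Proof of Lemma~\ref{lem:route}}
Identify the nodes with $\mathbb Z_n$. Let $J=\lceil\log_2n\rceil$ and $\eta^2=1/(5000(J+1))$. By Hoeffding's inequality and a union bound, as in \cite{ar}, there are $z_1,\dots,z_r\in\mathbb Z_n$ with $r=O(\eta^{-2}\log n)=O(\log^2n)$ such that $|\frac1r\sum_l\chi(z_l)|\le\eta$ for every nontrivial character $\chi$.

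Committee $p\in\mathbb Z_n$ has $r$ seats, held by $p+z_1,\dots,p+z_r$. For uniform $p$, its fraction of corrupted seats has mean at most $0.4$. By Parseval's identity, its variance is at most $\eta^2/4$. By Chebyshev's inequality, at most a $25\eta^2$ fraction of the committees lack a strict honest majority.

The packet from $j$ to $w$ visits the committees $p_0=j$ and $p_{t+1}=p_t+\epsilon_t2^t$ for $0\le t<J$, where the $\epsilon_t$ are the binary digits of $(w-j)\bmod n$. Node $j$ sends it to all seats of $p_0$. Each seat sends its copy to all seats of the next committee, which keep the majority value. The seats of $p_J=w$ send their copies to node $w$, which does the same. Missing or malformed packets, and packets without a majority, are replaced by zeros.

Call $(j,w)$ clean if all committees on the routes in both directions have a strict honest majority. Packets between honest nodes of a clean pair arrive intact. For a uniform pair, each committee on either route is uniform. The fraction of pairs that are not clean is thus at most $2(J+1)\cdot25\eta^2=0.01$.

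At each stage a committee holds exactly $n$ packets, one for each value of $w-j$, and passes them to at most two committees. A node holds $r$ seats. It therefore sends $O(r^2)$ messages of at most $n\ell$ bits in each of the $O(J)$ stages. \qed

\subsection{Proof of Lemma~\ref{lem:relay}}
Let $\mathcal G$ be the set of honest nodes that start with $\omega$. Call $w$ \emph{good} if it is honest and forms a clean pair with all but at most $n/20$ nodes. At most $n/5$ nodes violate the second condition, so at least $0.4n$ nodes are good.

Fix an honest $i$. It is a client of some good $w$, except with probability $(1-1/n)^{0.4ns}\le n^{-3}$. Condition on the honest nodes' client lists and fix such a $w$. At least $0.55n$ nodes of $\mathcal G$ form a clean pair with $w$. By Hoeffding's inequality, they make up more than half of the witnesses of $i$, except with probability $e^{-s/200}\le n^{-3}$. Their answers reach $i$ through $w$, so $\omega$ has majority support.

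Another string can then have majority support only if some witness $j\in\mathcal G$ supports it. Before line~6, the key of $(i,j)$ affects the rest of the execution only through $\kappa_{ij}\omega+\kappa'_{ij}$, which is independent of $\kappa_{ij}$. A valid entry for a string $\omega'\ne\omega$, together with this value, determines $\kappa_{ij}$. Each such entry is therefore valid with probability $1/|\F|$. Node $i$ checks at most $ns$ entries.

A union bound over $i$ gives failure probability at most $2n^{-2}+n^2s/|\F|=O(1/n)$. The costs follow from Lemma~\ref{lem:route} with $\ell=O(s\log|\F|)$, since lines~2 and~5 add only $2s$ messages. \qed

\subsection{Cited results}
The remaining upper bounds use the following results. In the first two, $\tau>0$ is fixed, $b\le(\frac13-\tau)n$, and the protocols take $\polylog n$ rounds and succeed with probability $1-o(1)$.

\begin{fact}[\cite{kssv,bgw}; see also \cite{bcg}]\label{f:ae}
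With load $\polylog n$, the nodes can solve agreement with $o(n)$ exceptions. With private channels and the same load, all but $o(n)$ honest nodes can also agree on a uniformly random string of any prescribed polylogarithmic length.
\end{fact}

\begin{fact}[\cite{klst}; see also \cite{dani}]\label{f:quorum}
Against an omniscient adversary and with load $\widetilde O(\sqrt n)$, all honest nodes can agree on $n$ \emph{quorums} of $O(\log n)$ seats each. Fewer than a third of the seats of each quorum are corrupted, and each node holds $O(\log n)$ seats.
\end{fact}

\begin{fact}[\cite{bgp}]\label{f:ba}
If fewer than a third of $r$ parties are corrupted, they can solve Byzantine agreement deterministically, with a number of rounds and bits polynomial in $r$.
\end{fact}

\begin{fact}[\cite{allouah}]\label{f:tm}
Let $\hat g$ be the coordinate-wise mean of $g_1,\dots,g_n\in\mathbb R^d$ after removing the $b$ largest and $b$ smallest values. For each set $A$ of $n-b$ indices, with mean $\bar g_A$,
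\[
\|\hat g-\bar g_A\|^2\le\frac{6b}{n-2b}\Big(1+\frac b{n-2b}\Big)\frac1{|A|}\sum_{i\in A}\|g_i-\bar g_A\|^2.
\]
\end{fact}
The inequality extends to larger sets $A$, by averaging over their subsets of size $n-b$ and applying Jensen's inequality.

\subsection{Proof of Theorem~\ref{th:learn}}

\paragraph{Part (a).}
Let $r^2=\min\{2\Delta/L,\ nG^2/(2vL^2)\}$ and let $\mathbf e$ be a unit vector. Input $\theta$ is the loss $\frac L2\|\x-\theta r\mathbf e\|^2$, and the blank input is $\frac L2\|\x\|^2$. Gradients are exact. A node guesses the sign of $\langle\hat\x_i,\mathbf e\rangle$, with ties broken arbitrarily.

Apply Theorem~\ref{th:iso}, and put $\varphi=v/|\cH|$. By \eqref{eq:budget}, $\varphi\le2v/n\le1/2$. We have
\[
\nabla F_\cH(\x)=L\big(\x-(1-\varphi)\theta r\mathbf e\big).
\]
The heterogeneity is $\varphi(1-\varphi)L^2r^2\le G^2$ and the initial gap is at most $Lr^2/2\le\Delta$, so Assumption~\ref{ass} holds. A node that guesses $-\theta$ has $\|\nabla F_\cH(\hat\x_i)\|^2\ge L^2r^2/4$, as claimed.

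\paragraph{Part (b): initial phase.}
Against an omniscient adversary, use Fact~\ref{f:quorum}. With private channels, draw a string by Fact~\ref{f:ae} and deliver it to all honest nodes by Lemma~\ref{lem:relay}. Read the string as $r=\lceil2\tau^{-2}\ln n\rceil$ elements $z_l\in\mathbb Z_n$, which are independent and uniform up to total variation $o(1)$. Give quorum $i$ the seats $i+z_1,\dots,i+z_r$. Each node holds $r$ seats. The set $\cB$ was fixed earlier, so Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, fewer than a third of the seats of every quorum are corrupted. From now on, condition on the success of this phase.

\paragraph{Part (b): one iteration.}
Each node $i$ averages $S$ stochastic gradients at the common iterate $\x^t$. It rounds the result to a grid of step $\sqrt{L\Delta/(Td)}$, which gives $g_i^t$. It truncates the coordinates at a level $M$, chosen below, and sends the vector to quorum $i$. The seats agree on all its bits in parallel by Fact~\ref{f:ba}.

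The quorums form a balanced binary tree. Neighbors communicate by sending from all seats to all seats and taking majorities. They can thus compute sums and broadcast values exactly. As in \cite{giskard}, a binary search with counting queries finds, in all coordinates in parallel, the $(b+1)$-th smallest value $l_-$ and the $(b+1)$-th largest value $l_+$. The trimmed sum is the sum of all values clipped to $[l_-,l_+]$, minus $b(l_-+l_+)$.

Each quorum reports this sum to its node, which obtains the trimmed mean $\hat g^t$ and sets $\x^{t+1}=\x^t-\hat g^t/L$. The final output is a uniform element of $\x^0,\dots,\x^{T-1}$.

\paragraph{Part (b): convergence.}
Consider first the run without truncation of honest vectors. It follows the real run until a truncation would occur, after which the adversaries submit zeros. By smoothness,
\[
F_\cH(\x^{t+1})\le F_\cH(\x^t)-\frac1{2L}\|\nabla F_\cH(\x^t)\|^2+\frac1{2L}\|\hat g^t-\nabla F_\cH(\x^t)\|^2.
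\]
The honest vectors have expected empirical variance at most $3(G^2+\sigma^2/S+L\Delta/T)$. Their mean has expected squared error at most $2\sigma^2/(|\cH|S)+2L\Delta/T$. The coefficient in Fact~\ref{f:tm} is at most $36b/n$. Applying that fact with $A=\cH$ and summing over $t$ gives $\frac1T\sum_{t<T}\E\|\nabla F_\cH(\x^t)\|^2\le\varepsilon$, with $\varepsilon$ as stated.

It follows that $\sum_{t<T}\sum_{i\in\cH}\E\|g^t_i\|^2=O(nT(L\Delta+G^2+\sigma^2))$. Take $M^2=n^2T(L\Delta+G^2+\sigma^2)$. By Markov's inequality, a truncation occurs with probability $O(1/n)$. Let $\Gamma$ be the event that the initial phase succeeds and no truncation occurs. The two runs coincide on $\Gamma$, which proves resilience. Each coordinate has logarithmically many bits, which gives the stated costs. \qed

\subsection{Proofs of Corollaries~\ref{cor:tight} and~\ref{cor:ba}}

\paragraph{Corollary~\ref{cor:tight}.}
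The upper bounds are Theorem~\ref{th:learn}(b) with sufficiently large constants $T$ and $S$. For the lower bounds, let $n\ge4L\Delta/G^2$ and suppose that \eqref{eq:cond} holds with $v=1$. In the proof of Theorem~\ref{th:learn}(a), the single victim has error at least $L\Delta/2$ with probability at least $0.45$. For any event $\Gamma$ of probability at least $0.9$,
\[
\E[\|\nabla F_\cH(\hat\x_i)\|^2\mathbf 1_\Gamma]\ge0.35\,L\Delta/2>L\Delta/6.
\]
A resilient protocol must therefore violate \eqref{eq:cond} with $v=1$. This gives $q^2\ln n=\Omega(n)$ in the omniscient case and $qQ\ln(2nR)=\Omega(n)$ in the private case. \qed

\paragraph{Corollary~\ref{cor:ba}.}
Suppose that \eqref{eq:cond} holds with $v=4u+1$, and apply Theorem~\ref{th:iso} with $+1$ as the blank input. The same execution is also an attack by $\cB\cup V$, in which all honest inputs are $\theta$. With probability at least $0.8$, agreement holds under both readings.

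On this event, the second reading shows that at least $n-b-u$ nodes outside $\cB\cup V$ output $\theta$. This number exceeds $u$, since $n-b>b\ge v$. The common sign in the first reading is then $\theta$, so at most $u$ nodes of $V$ output $-\theta$. The expected number of wrong victims is at most $u+0.2v<0.45v$, a contradiction.

For the protocol, run the agreement of Fact~\ref{f:ae}. For large $n$, at least $0.6n$ honest nodes then hold the same valid sign, with probability $1-o(1)$. Algorithm~\ref{alg} delivers it to all honest nodes, by Lemma~\ref{lem:relay}. \qed

\end{document}
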